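# Bounding the Estimation Error of H-Divergences by Comparing Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-based divergences are usually computed from samples, so their use depends on guarantees for the estimation error. We give a short proof of the convergence theorem of Zhao et al. (2022) for the H-divergence. Both parts of the theorem follow from one tail bound, together with the fact that the three empirical entropies in the estimator are biased in the same direction. The only theorem we quote in this proof is McDiarmid's inequality. The argument needs no additional assumptions, lowers the constant in front of the Rademacher complexity from 4 to 3, and avoids a convexity claim in the original proof that is false in general. We also give a brief proof of the other theorem of Zhao et al., that H-Jensen Shannon divergences strictly include squared maximum mean discrepancies.

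## 1 Introduction

Deciding from samples how far apart two distributions are is a basic task in statistics. The H-divergence (Zhao et al., 2022) measures this distance by how much harder a decision problem becomes when the two distributions are mixed. It is built on generalized entropy (DeGroot, 1962) and includes the Jensen Shannon divergence and the squared maximum mean discrepancy (MMD, Gretton et al. (2012)). The main guarantee for its empirical estimator, Theorem 2 of Zhao et al. (2022), has two parts. For identical distributions, the error is of order $1/\sqrt m$ in the sample size $m$, however rich the decision problem is. For arbitrary distributions, the error bound has an additional Rademacher complexity term.

The original proof, which is the only one we know of, handles the two parts separately. One part uses concentration of each empirical entropy. The other uses a high-probability generalization bound and a comparison between the Rademacher complexity of a mixture and those of its components. Later results concern different statistics, such as the R-divergence (Zhao & Cao, 2023) or a single minimal empirical risk (Wu & Yang, 2026).

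We prove both parts together. The estimator is a function of two entropy differences, and we show that these differences concentrate around their means. It then remains to compare three deterministic biases. Intuitively, overfitting can only lower an entropy on average, so the biases offset each other when entropies are subtracted. To bound the bias of the mixture, we observe that the coin flips used to sample it are already Rademacher signs. The Rademacher complexity of the mixture is therefore never needed.

The general tools are classical. Splitting the error of a divergence estimator into fluctuation and bias is standard (Gretton et al., 2012; Singh & Póczos, 2014), as is symmetrization (Giné & Zinn, 1984; Bartlett & Mendelson, 2002). The downward bias of an empirical minimum is well known in stochastic programming (Mak et al., 1999). Zhao et al. (2022) themselves designed their estimator to have comparable biases, and they use exact cancellation when the distributions coincide. Our contribution is to carry this comparison over to arbitrary distributions, so that one argument proves the whole theorem.

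## 2 Background

### 2.1 H-Entropy and H-Divergence

Fix a sample space $\mathcal X$, a nonempty action space $\mathcal A$ and a loss $\ell:\mathcal X\times\mathcal A\to\mathbb R$. For a distribution $\mu$, define its expected loss and its H-entropy by

$$L_\mu(a)=\mathbb E_\mu[\ell(X,a)],\qquad H(\mu)=\inf_{a\in\mathcal A}L_\mu(a).$$

Throughout, $p$ and $q$ are two distributions and $r=(p+q)/2$. Given $\phi:\mathbb R^2\to\mathbb R$ with $\phi(0,0)=0$, the H-divergence is

$$D=D_\ell^\phi(p\|q)=\phi\big(H(r)-H(p),\;H(r)-H(q)\big).$$

Zhao et al. (2022) also impose a positivity condition on $\phi$, which we will not need. The choice $\phi(\theta,\lambda)=(\theta+\lambda)/2$ gives the H-Jensen Shannon divergence $D_\ell^{\rm JS}$.

### 2.2 Complexity and Concentration

**Rademacher Complexity** With $X_i\sim p$ and uniform signs $\epsilon_i\in\{-1,1\}$, all independent, let

$$\mathcal R_m^p(\ell)=\mathbb E\sup_{a}\frac1m\sum_{i=1}^m\epsilon_i\ell(X_i,a),\qquad R=\max\big(\mathcal R_m^p(\ell),\mathcal R_m^q(\ell)\big).$$

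We have $R\ge0$, because the sum has mean zero for each fixed $a$. As in the original work, suprema and infima over $\mathcal A$ are taken to be measurable.

**Bounded Differences** Let $F$ be a function of $m$ independent random variables, and suppose that replacing any one of them changes $F$ by at most $c$. McDiarmid's inequality (McDiarmid, 1989) states that for $t>0$,

$$\Pr\big[|F-\mathbb EF|\ge t\big]\le 2e^{-2t^2/(mc^2)}.\tag{1}$$

## 3 Theoretical Properties

We number the two theorems as in Zhao et al. (2022). The proofs are in Appendix A.

### 3.1 Relationship to MMD

We begin with the easier result. Let $k$ be a positive definite kernel with reproducing kernel Hilbert space $\mathcal H$. Under the usual condition $\mathbb E_\mu\sqrt{k(X,X)}<\infty$, a distribution $\mu$ has a mean embedding $e_\mu\in\mathcal H$, which satisfies $\mathbb E_\mu[a(X)]=\langle a,e_\mu\rangle$ for all $a\in\mathcal H$. In these terms $\mathrm{MMD}^2(p,q)=\|e_p-e_q\|^2$.

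**Theorem 1.** *Let $\mathcal X$ be a finite set or a finite dimensional vector space, with more than one point. Every squared MMD on $\mathcal X$ is an H-Jensen Shannon divergence, and the converse fails.*

The inclusion is the parallelogram law, applied to the kernel score (Gneiting & Raftery, 2007). The underlying identity for quadratic entropies goes back to Rao (1982). For strictness, a two-action example replaces the original appeal to the classification of $f$-divergences that are integral probability metrics.

### 3.2 Estimation and Convergence

For $i=1,\dots,m$, draw $x_i\sim p$, $x_i'\sim q$ and a fair bit $b_i\in\{0,1\}$, all independently. Set $x_i''=x_i$ if $b_i=1$ and $x_i''=x_i'$ otherwise, so that the $x_i''$ are i.i.d. from $r$. Write $\hat p,\hat q,\hat r$ for the empirical distributions of $(x_i),(x_i'),(x_i'')$. The estimator of Zhao et al. (2022) is

$$\hat D=\phi(U_p,U_q),\qquad U_p=H(\hat r)-H(\hat p),\qquad U_q=H(\hat r)-H(\hat q).$$

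We keep their two assumptions. The loss is *$C$-bounded*, meaning $0\le\ell\le C$. The function $\phi$ is *1-Lipschitz under the $\infty$-norm*, meaning

$$|\phi(\theta,\lambda)-\phi(\theta',\lambda')|\le\max(|\theta-\theta'|,|\lambda-\lambda'|).$$

**Theorem 2.** *Under these two assumptions, for all distributions $p,q$, all $m\ge1$ and all $t>0$:*

1. $\Pr\big[|\hat D|\ge t\big]\le4e^{-t^2m/(2C^2)}$ *if $p=q$.*
2. $\Pr\big[|\hat D-D|\ge3R+t\big]\le4e^{-t^2m/(2C^2)}$.

The original statement has $\hat D$ in place of $|\hat D|$ in part 1, and $4R$ in place of $3R$ in part 2. Theorem 2 therefore implies it.

Intuitively, $\hat D$ always stays near the number $\bar D=\phi(\mathbb EU_p,\mathbb EU_q)$, whatever the action space. The complexity of the action space affects only the distance from $\bar D$ to $D$, and that distance is zero when $p=q$. For the same reason, the complexity term can be removed from the bound $\sqrt{\mathrm{Var}[\hat D]}\le4R+\sqrt{2C^2/m}$ of Zhao et al. (2022).

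**Corollary 1.** *Under the assumptions of Theorem 2, $\mathrm{Var}[\hat D]\le C^2/m$. If $R\to0$ as $m\to\infty$, then $\hat D\to D$ almost surely.*

## References

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 2002.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

M. H. DeGroot. Uncertainty, information, and sequential experiments. *Annals of Mathematical Statistics*, 1962.

E. Giné and J. Zinn. Some limit theorems for empirical processes. *Annals of Probability*, 1984.

T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *JASA*, 2007.

A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 2012.

W.-K. Mak, D. P. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, 1999.

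C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

C. R. Rao. Diversity and dissimilarity coefficients: A unified approach. *Theoretical Population Biology*, 1982.

S. Singh and B. Póczos. Generalized exponential concentration inequality for Rényi divergence estimation. *ICML*, 2014.

L. Wu and S. Yang. Non-asymptotic estimates of the minimal risk in statistical learning. arXiv:2606.23295, 2026.

Z. Zhang, W. Zhan, Y. Chen, S. S. Du, and J. D. Lee. Optimal multi-distribution learning. arXiv:2312.05134, 2023.

S. Zhao, A. Sinha, Y. He, A. Perreault, J. Song, and S. Ermon. Comparing distributions by measuring differences that affect decision making. *ICLR*, 2022.

Z. Zhao and L. Cao. R-divergence for estimating model-oriented distribution discrepancy. *NeurIPS*, 2023.

## A Proofs

**Theorem 1.** *Let $\mathcal X$ be a finite set or a finite dimensional vector space, with more than one point. Every squared MMD on $\mathcal X$ is an H-Jensen Shannon divergence, and the converse fails.*

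*Proof of Theorem 1.* Take $\mathcal A=\mathcal H$ and $\ell(x,a)=4\|a\|^2-8a(x)$. Then $L_\mu(a)=4\|a-e_\mu\|^2-4\|e_\mu\|^2$, so $H(\mu)=-4\|e_\mu\|^2$. Since $e_r=(e_p+e_q)/2$,

$$D_\ell^{\rm JS}(p,q)=2\|e_p\|^2+2\|e_q\|^2-\|e_p+e_q\|^2=\|e_p-e_q\|^2.$$

For strictness, note that every kernel satisfies $\mathrm{MMD}^2(p,r)=\frac14\mathrm{MMD}^2(p,q)$. Choose a set $S$ and distributions with $p(S)=1$ and $q(S)=0$. Let $\mathcal A=\{0,1\}$ and $\ell(x,a)=|a-\mathbf 1_S(x)|$, so that $H(\mu)=\min(\mu(S),1-\mu(S))$. Then $D_\ell^{\rm JS}(p,q)=\frac12$, while $D_\ell^{\rm JS}(p,r)=\frac14-\frac12(0+\frac12)=0$. Hence $D_\ell^{\rm JS}$ is not a squared MMD. $\square$

**Theorem 2.** *Let $\ell$ be $C$-bounded and $\phi$ be 1-Lipschitz under the $\infty$-norm. For all distributions $p,q$, all $m\ge1$ and all $t>0$:*

1. $\Pr\big[|\hat D|\ge t\big]\le4e^{-t^2m/(2C^2)}$ *if $p=q$.*
2. $\Pr\big[|\hat D-D|\ge3R+t\big]\le4e^{-t^2m/(2C^2)}$.

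*Proof of Theorem 2.* Let $\bar D=\phi(\mathbb EU_p,\mathbb EU_q)$.

**Fluctuation** The $m$ triples $(x_i,x_i',b_i)$ are independent. Replacing one triple changes each of $L_{\hat p},L_{\hat q},L_{\hat r}$ by at most $C/m$, uniformly in $a$. It therefore changes each of $U_p,U_q$ by at most $2C/m$. The Lipschitz property and Eq. (1) give

$$\Pr\big[|\hat D-\bar D|\ge t\big]\le\Pr\big[|U_p-\mathbb EU_p|\ge t\big]+\Pr\big[|U_q-\mathbb EU_q|\ge t\big]\le4e^{-t^2m/(2C^2)}.\tag{2}$$

If $p=q$, then $\hat p,\hat q,\hat r$ have the same law, so $\bar D=\phi(0,0)=0$. This proves part 1. For part 2 it suffices to show $|\bar D-D|\le3R$.

**Bias** For each of $\mu=p,q,r$, let $\beta_\mu=H(\mu)-\mathbb EH(\hat\mu)$. Since $\mathbb E\inf\le\inf\mathbb E$ and $\inf f-\inf g\le\sup(f-g)$,

$$0\le\beta_\mu\le\mathbb E\sup_a\,(L_\mu-L_{\hat\mu}).\tag{3}$$

Put $\epsilon_i=1-2b_i$. These are i.i.d. uniform signs, independent of all the $x_i$ and $x_i'$. Let $y_1,\dots,y_m$ be a fresh i.i.d. sample from $p$. Then

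$$
\begin{aligned}
\mathbb E\sup_a\,(L_p-L_{\hat p})
&\le\mathbb E\sup_a\frac1m\sum_i\big(\ell(y_i,a)-\ell(x_i,a)\big)&&\text{Jensen}\\
&=\mathbb E\sup_a\frac1m\sum_i\epsilon_i\big(\ell(y_i,a)-\ell(x_i,a)\big)&&\text{swap }x_i,y_i\text{ when }\epsilon_i=-1\\
&\le2R.&&\text{split the supremum}
\end{aligned}
$$

The last step uses that the $-\epsilon_i$ are also i.i.d. uniform signs. The same bound holds for $q$.

For the mixture, we have $\ell(x_i'',a)=\frac{1-\epsilon_i}2\ell(x_i,a)+\frac{1+\epsilon_i}2\ell(x_i',a)$, and therefore

$$L_r-L_{\hat r}=\frac12(L_p-L_{\hat p})+\frac12(L_q-L_{\hat q})+\frac1{2m}\sum_i\epsilon_i\big(\ell(x_i,\cdot)-\ell(x_i',\cdot)\big).\tag{4}$$

Each of the three terms on the right has expected supremum at most $R$. We have just shown this for the first two, and for the third we split the supremum again. By Eq. (3), the numbers $\beta_p,\beta_q,\beta_r$ all lie in $[0,3R]$.

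Finally, $\mathbb EU_p=H(r)-H(p)+(\beta_p-\beta_r)$, and likewise for $q$. The Lipschitz property gives

$$|\bar D-D|\le\max\big(|\beta_p-\beta_r|,\,|\beta_q-\beta_r|\big)\le3R.\qquad\square$$

**Corollary 1.** *Under the assumptions of Theorem 2, $\mathrm{Var}[\hat D]\le C^2/m$. If $R\to0$ as $m\to\infty$, then $\hat D\to D$ almost surely.*

*Proof of Corollary 1.* Any $F$ as in Section 2.2 satisfies $\mathrm{Var}[F]\le mc^2/4$ (Boucheron et al., 2013, Corollary 3.2). By the fluctuation step and the Lipschitz property, this applies to $\hat D$ with $c=2C/m$. For each fixed $t>0$, the bound in part 2 of Theorem 2 is summable in $m$, so the second claim follows from the Borel–Cantelli lemma. $\square$

## B Discussions

**Comparison with the Original Proof** Table 1 lists what each proof of Theorem 2 uses. Lemma numbers refer to Zhao et al. (2022).

| Ingredient | Original proof | This proof |
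|---|---|---|
| Tail bounds | Lemma 3 for part 1, Lemma 4 for part 2 | Eq. (2) for both parts |
| Union bounds | A separate argument for each part, splitting $t$ among the entropies | One, over two events |
| Generalization theory | A quoted high-probability bound, which rests on symmetrization and further concentration | Three lines of symmetrization, written out |
| Mixture sample | Convexity of $\mu\mapsto\mathcal R_m^\mu(\ell)$, asserted | The identity in Eq. (4) |
| Complexity term | $4R$ | $3R$ |

Table 1: Ingredients of the two proofs of Theorem 2.

**Convexity** The original proof uses the inequality $2\mathcal R_m^r(\ell)\le\mathcal R_m^p(\ell)+\mathcal R_m^q(\ell)$. However, Rademacher complexity is not convex in the distribution, as Zhang et al. (2023, Section 7) note in another setting. For an explicit example, take $\mathcal X=\{0,1\}$, let $\mathcal A$ consist of all maps $\mathcal X\to\{0,1\}$, and set $\ell(x,a)=a(x)$ and $m=2$. Averaged over the signs, the supremum in the definition of $\mathcal R_2$ is $1/4$ when the two sample points coincide and $1/2$ when they differ. For $p=\delta_0$ and $q=\delta_1$ this gives $\mathcal R_2^p=\mathcal R_2^q=1/4$, whereas $\mathcal R_2^r=3/8$.

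**Two-Sided Tails** Lemma 4 of the original proof states that $\Pr[|H(p)-H(\hat p)|\ge2\mathcal R_m^p(\ell)+t]\le e^{-2t^2m/C^2}$. This omits a factor of 2. With a single action, a loss distributed as a fair bit, $m=C=1$ and $t=1/2$, the left side equals 1. Restoring the factor turns the prefactor in the original union bound into 6.

Our proof uses neither of these two steps, and it confirms that the theorem holds with its published constants.
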